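# The optimal rate of gradient methods with a variable preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a smooth convex function can be minimized when the preconditioner changes arbitrarily at every iteration, within a fixed spectral band around a reference matrix that is not itself available. The band is described by a number $\varepsilon\in(0,1]$, through a condition on the computed directions only. In high dimension, the optimal worst-case error of deterministic methods after $N$ gradient evaluations is of order $N^{-\alpha}$, where $\alpha=1+\frac2\pi\arcsin\varepsilon$. For strongly convex functions with a large condition number $\kappa$ relative to the reference matrix, the optimal cost per digit is of order $(\kappa/\varepsilon^2)^{1/\alpha}$. The upper and lower bounds agree up to absolute constants. Hence no fixed amount of variation destroys acceleration, and every nonzero amount changes its exponent. The upper bounds are attained by a single-loop method that applies the preconditioner between two fractional summations. For quadratic functions we also find the exact optimal convergence factor.

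**Keywords:** variable preconditioning, inner-outer iterations, accelerated gradient methods, lower complexity bounds, conformal mapping

**AMS subject classification:** 65K05, 65F08, 90C25, 90C60

## 1. Introduction

Our subject is the large-scale problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex and differentiable, with gradient $g$ and a minimizer $x^*$. We measure the curvature of $f$ against a symmetric positive definite matrix $G$, to be thought of as an ideal preconditioner. With $\|x\|^2=x^tGx$ and $\|r\|_*^2=r^tG^{-1}r$, we assume that

$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-g(x)^t(y-x)\le\frac L2\|y-x\|^2 \tag{2}$$

for all $x,y$, where $0\le\mu\le L$ and $L>0$. If $\mu>0$ we set $\kappa=L/\mu$. When systems with $G$ can be solved exactly, steepest descent needs $O(\kappa)$ iterations per digit and Nesterov's method [15] needs $O(\sqrt\kappa)$.

Often the operator applied at iteration $k$ is not $G^{-1}$. It may be rebuilt at each iterate, or it may be an inner iteration that is stopped early. Luengo, Raydan, Glunt and Hayden [13] proposed a spectral gradient method with a single loop and a new matrix $G_k$ at each step. They observed that convergence requires no hypothesis on the matrices, provided that the directions pass the test $-z_k^tg_k\ge\varepsilon\max\{\|z_k\|_2^2,\|g_k\|_2^2\}$. Their aim was acceleration, but they proved no rate. They also noted that attempts to precondition the conjugate gradient (CG) method for nonquadratic functions had not succeeded.

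We ask how much acceleration a condition of this type permits. The method submits a vector $r$ to the preconditioner and receives a vector $z$, of which it is known only that

$$z^tr\ \ge\ \frac\varepsilon2\left(\|z\|^2+\|r\|_*^2\right). \tag{3}$$

We call such a reply *admissible*. For $G=I$, and up to the sign convention, (3) follows from the test in [13]. By lemma 2.1, (3) describes exactly each of the following situations, after a fixed scaling:

- $z=G_k^{-1}r$, where the symmetric matrix $G_k$ is arbitrary in a band $cG\preceq G_k\preceq c\chi G$. Here $\varepsilon=2\sqrt\chi/(1+\chi)$.
- $z$ solves $Gz=r$ with relative error at most $\eta<1$ in the norm $\|\cdot\|$. Here $\varepsilon=\sqrt{1-\eta^2}$.

The method knows $L$, $\mu$ and $\varepsilon$, but not $G$. Our answer is expressed by the exponent

$$\alpha=1+\frac2\pi\arcsin\varepsilon\ \in(1,2]. \tag{4}$$

Let $R=\|x_0-x^*\|$. Among deterministic methods, and with no restriction on the dimension, the best error in $f$ that can be guaranteed after $N$ gradient evaluations is

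$$LR^2\min\Big\{1,\frac1{\varepsilon^2N^\alpha}\Big\},$$

up to absolute constants. If $\mu>0$ and $\kappa/\varepsilon^2\ge4$, the number of evaluations needed to reduce the error by a factor $\delta\le1/2$ is, in the same sense,

$$(\kappa/\varepsilon^2)^{1/\alpha}\log(1/\delta).$$

For example, if the preconditioner varies by a factor 3, or the inner systems are solved with 50% error, the optimal cost per digit is of order $\kappa^{3/5}$.

For linear systems, variable preconditioning has been analyzed by Golub and Overton [7] for Chebyshev and Richardson iterations, and by Axelsson and Vassilevski [1], Golub and Ye [8] and Notay [17] for methods of CG type. Knyazev and Lashuk [9] proved that if each $G_k$ is only required to approximate the system matrix, then CG can be as slow as steepest descent. In our terms this is the case $\kappa=1$, while a fixed preconditioner is the case $\varepsilon=1$. For nonquadratic functions, relative errors in the gradient are studied in [6,10,19], where accelerated rates require the error to decrease as $\kappa$ grows. Sharp bounds for a different model, with additive errors in the Hessian, appear in [2]. To our knowledge, no bound of order $o(\kappa)$ was available for any fixed $\varepsilon<1$, even for quadratic functions.

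Several of our tools are borrowed. The weights are those of discrete fractional integration [11], and their compression by exponential sums is a standard idea [12]. The averaging and extrapolation steps follow the derivation of acceleration from optimistic online learning [3]. Frequency-domain analysis of inexact methods is used in [6,10]. A splitting of the summation operator into two square roots, with noise inserted between them, occurs in differential privacy [5]. Conformal maps, and rates governed by an angle, are classical for a *fixed* nonsymmetric matrix [4,16], and the related gain margin argument is applied to the heavy ball method in [18]. The main new ingredient is lemma 2.2, which shows that two equal fractional sums, one on each side of the preconditioner, withstand every sequence of admissible replies.

Section 2 presents the basic algorithm and its rate. Section 3 reduces its storage to a polylogarithmic number of vectors. Section 4 contains the lower bounds, the exact convergence factor for quadratic functions, and a proof that stationary recurrences of fixed length cannot improve on the order $\kappa$ when $\varepsilon<1$. Section 5 closes with some remarks.

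## 2. Basic algorithm

Throughout we write

$$\theta=\arccos\varepsilon,\qquad \gamma=\frac{\arcsin\varepsilon}{\pi},\qquad\text{so that}\quad \alpha=1+2\gamma=\frac{2(\pi-\theta)}\pi .$$

Multiplying points and replies by $G^{1/2}$, and gradients and submitted vectors by $G^{-1/2}$, reduces (2) and (3) to the case $G=I$. All our algorithms are invariant under this change, so we take $G=I$ when analyzing them.

**Lemma 2.1.** Let $\sqrt\chi=\sec\theta+\tan\theta$. The following are equivalent:

(i) $z$ and $r$ satisfy (3);

(ii) $\|\varepsilon z-G^{-1}r\|\le\sin\theta\,\|r\|_*$;

(iii) $G'z=r$ for a symmetric $G'$ with $\chi^{-1/2}G\preceq G'\preceq\chi^{1/2}G$.

*Proof.* Take $G=I$. Squaring (ii) gives (i), and conversely. Since $\chi^{\pm1/2}=\sec\theta\pm\tan\theta$, (iii) says that $z-r/\varepsilon=Er$ for a symmetric $E$ of norm at most $\tan\theta$. This implies (ii). If (ii) holds, a multiple of a Householder reflection or of the identity serves as $E$. □

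For a given $N\ge2$, set $\beta=1-1/N$ and define weights $c_j$ by

$$(1-\beta\zeta)^{-\gamma}=\sum_{j\ge0}c_j\zeta^j,\qquad\text{that is,}\quad c_0=1,\quad c_j=\beta\,\frac{j-1+\gamma}{j}\,c_{j-1}.$$

**Split Momentum algorithm** (basic version).
Given $x_0$, $L$, $\varepsilon$ and $N\ge2$, set $h=\varepsilon/(64L)$, $x_1=v_1=x_0$, $w_0=0$ and $k=1$.

Step 1: Evaluate $g_k=g(x_k)$ and set $r_k=\sum_{j=1}^kc_{k-j}\,j\,g_j$.

Step 2: Submit $r_k$ to the current preconditioner and obtain $z_k$.

Step 3: Set $w_k=\sum_{j=1}^kc_{k-j}z_j$.

Step 4: Set $v_{k+1}=x_0-h(2w_k-w_{k-1})$ and $x_{k+1}=(kx_k+2v_{k+1})/(k+2)$.

Step 5: Increase $k$ by one. If $k=N$ return $x_N$, and otherwise go to step 1.

If $\varepsilon=1$, then $\gamma=1/2$ and $z_k=G^{-1}r_k$. Steps 1 and 3 then compose to a single damped sum of gradients, and we recover a form of the accelerated gradient method.

The next lemma holds for arbitrary vectors and does not involve $f$.

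**Lemma 2.2.** Let $G=I$. Let $u_k$, $k\ge1$, be vectors with $u_k=0$ for $k>N$, and let $z_k$, $k\ge1$, be square summable. Put $r_k=\sum_{j=1}^kc_{k-j}u_j$, $w_k=\sum_{j=1}^kc_{k-j}z_j$ and $w_0=0$. If

$$\sum_{k\ge1}z_k^tr_k\ge\frac\varepsilon2\sum_{k\ge1}\left(\|z_k\|^2+\|r_k\|^2\right), \tag{5}$$

then

$$\sum_{k=1}^Nu_k^tw_k\ \ge\ \frac\varepsilon{32}\Big(N^{\alpha-2}\Big\|\sum_{k=1}^Nu_k\Big\|^2+\sum_{k\ge1}\|w_k-w_{k-1}\|^2\Big).$$

*Proof.* Write $\hat u(\zeta)=\sum u_k\zeta^k$, and likewise for the other sequences. Integrals are averages over the circle $|\zeta|=1$, on which we put $1-\beta\zeta=De^{i\psi}$ with $0<D\le2$ and $|\psi|<\pi/2$. Set

$$p=\overline{\hat r}^{\,t}\hat z,\qquad S=\tfrac12\left(\|\hat r\|^2+\|\hat z\|^2\right),\qquad\phi=-2\gamma\psi,\qquad\phi_0=\pi\gamma .$$

Then $|p|\le S$, $|\phi|\le\phi_0$ and $\sin\phi_0=\varepsilon$. Since $\hat u=(1-\beta\zeta)^\gamma\hat r$ and $\hat w=(1-\beta\zeta)^{-\gamma}\hat z$, the powers of $D$ cancel in Parseval's identity:

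$$\sum_ku_k^tw_k=\int\operatorname{Re}(e^{i\phi}p).$$

We claim that

$$\sum_ku_k^tw_k\ge\int\frac{\cos\phi-\cos\phi_0}{\varepsilon}\,S. \tag{6}$$

If $\varepsilon=1$, then (5) forces $z_k=r_k$, so $p=S$ and (6) is an equality. If $\varepsilon<1$, then

$$|e^{i\phi}-\sec\phi_0|=\Big(\tan^2\phi_0-2\,\frac{\cos\phi-\cos\phi_0}{\cos\phi_0}\Big)^{1/2}\le\tan\phi_0-\frac{\cos\phi-\cos\phi_0}\varepsilon,$$

by concavity of the square root. Therefore

$$\operatorname{Re}(e^{i\phi}p)\ge\sec\phi_0\,(\operatorname{Re}p-\varepsilon S)+\frac{\cos\phi-\cos\phi_0}\varepsilon\,S.$$

The first term on the right has a nonnegative integral by (5), which proves (6).

Let $t=2|\psi|/\pi$. Concavity of the sine gives

$$\cos\phi-\cos\phi_0=2\sin\frac{(1+t)\phi_0}2\,\sin\frac{(1-t)\phi_0}2\ge\frac{\varepsilon^2}2(1-t^2),$$

and also $1-\cos\psi=2\sin^2(\pi t/4)\ge t^2$. Moreover,

$$\cos\psi=\frac{D^2+1-\beta^2}{2D}\ge\frac12\Big(D+\frac1{ND}\Big).$$

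Substituting in (6) and dropping nonnegative terms, we obtain

$$\sum_ku_k^tw_k\ge\frac\varepsilon8\Big(\int D\|\hat z\|^2+\frac1N\int D^{-1}\|\hat r\|^2\Big). \tag{7}$$

We estimate the two integrals using $D^2=N^{-2}+\beta|1-\zeta|^2$. As $\beta\ge1/2$ and $D^{1-2\gamma}\le2$,

$$\sum_k\|w_k-w_{k-1}\|^2=\int|1-\zeta|^2D^{-2\gamma}\|\hat z\|^2\le4\int D\|\hat z\|^2. \tag{8}$$

For $k\in\mathbb Z$ let $V_k=\max\{0,1-\operatorname{dist}(k,[1,N])/N\}$. Then $\sum V_k^2\le2N$ and $\sum(V_k-V_{k-1})^2=2/N$, so $\int D^2|\hat V|^2\le4/N$. By Hölder's inequality,

$$\int D^\alpha|\hat V|^2\le(2N)^{1-\alpha/2}(4/N)^{\alpha/2}\le4N^{1-\alpha}.$$

Since $\sum u_k=\sum V_ku_k=\int\overline{\hat V}\hat u$, the Cauchy–Schwarz inequality yields

$$\Big\|\sum_ku_k\Big\|^2\le4N^{1-\alpha}\int D^{-\alpha}\|\hat u\|^2=4N^{1-\alpha}\int D^{-1}\|\hat r\|^2. \tag{9}$$

The lemma follows from (7), (8) and (9). □

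Only the sum of the inequalities (3) is needed for convergence, so individual replies are allowed to fail the test.

**Theorem 2.1.** Let $f$ satisfy (2) with $\mu\ge0$, let $x^*$ be a minimizer, and let $R=\|x_0-x^*\|$. Suppose that the vectors $z_k$ in step 2, however chosen, satisfy

$$\sum_{k=1}^{N-1}z_k^tr_k\ge\frac\varepsilon2\sum_{k=1}^{N-1}\left(\|z_k\|^2+\|r_k\|_*^2\right). \tag{10}$$

Then

$$f(x_N)-f(x^*)\le\frac{2048\,LR^2}{\varepsilon^2N^\alpha}.$$

*Proof.* Take $G=I$. Put $u_k=kg(x_k)$ for $1\le k\le N$ and $u_k=0$ for $k>N$. For $k\ge N$ define $r_k$ as in lemma 2.2, set $z_k=r_k$, and define $w_k$ accordingly. These sequences decay geometrically, and (5) holds.

Let $F_k=f(x_k)-f(x^*)$ and $A_k=k(k+1)/2$. Step 4 gives $A_kx_k-A_{k-1}x_{k-1}=kv_k$. We use the inequality

$$f(x)-f(y)\le g(x)^t(x-y)-\frac1{2L}\|g(x)-g(y)\|^2,$$

which holds for all $x,y$ under (2); see [15, theorem 2.1.5]. Apply it at $x=x_k$, once with $y=x_{k-1}$ and weight $A_{k-1}$, and once with $y=x^*$ and weight $k$. The sum is

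$$A_kF_k-A_{k-1}F_{k-1}\le u_k^t(v_k-x^*)-\frac1{2L}\left(A_{k-1}\|g_k-g_{k-1}\|^2+k\|g_k\|^2\right).$$

For $2\le k\le N$ we have $u_k-u_{k-1}=(k-1)(g_k-g_{k-1})+g_k$ and $(k-1)^2/A_{k-1}+1/k\le2$. By Cauchy–Schwarz, the last parenthesis is at least $\frac12\|u_k-u_{k-1}\|^2$. Hence

$$A_NF_N\le\sum_{k=1}^Nu_k^t(v_k-x^*)-\frac1{4L}\sum_{k=1}^{N-1}\|u_{k+1}-u_k\|^2. \tag{11}$$

Let $d_k=w_k-w_{k-1}$, $d_0=0$ and $U=\|\sum u_k\|$. Then $v_k=x_0-hw_k+h(d_k-d_{k-1})$ for $1\le k\le N$. Summation by parts and lemma 2.2 give

$$\begin{aligned}\sum_{k=1}^Nu_k^t(v_k-x^*)&\le RU-\frac{h\varepsilon}{32}N^{\alpha-2}U^2+h\sum_{k=1}^N\Big((u_k-u_{k+1})^td_k-\frac\varepsilon{32}\|d_k\|^2\Big)\\&\le\frac{8R^2N^{2-\alpha}}{h\varepsilon}+\frac{8h}\varepsilon\sum_{k=1}^N\|u_{k+1}-u_k\|^2.\end{aligned}$$

Here $8h/\varepsilon=1/(8L)$, so the terms with $k<N$ are absorbed in (11). Since $\|g(x_N)\|^2\le2LF_N$, the term with $k=N$ is at most $N^2F_N/4\le A_NF_N/2$. Thus $A_NF_N/2\le512LR^2N^{2-\alpha}/\varepsilon^2$, and $A_N\ge N^2/2$ completes the proof. □

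**Corollary 2.1.** Let $\mu>0$ and let all replies be admissible. If the algorithm is restarted from its output, with $N=\lceil(8192\,\kappa/\varepsilon^2)^{1/\alpha}\rceil$ in each run, then $f-f(x^*)$ is reduced by a factor $\delta$ within $N\lceil\log_2(1/\delta)\rceil$ iterations.

*Proof.* By (2), $R^2\le2(f(x_0)-f(x^*))/\mu$, so each run halves the error. □

## 3. Low storage version

The basic version keeps all past vectors, which is undesirable for large problems. If the weights are replaced by an exponential sum $\tilde c_j=\sum_{i=1}^m\omega_is_i^j$, steps 1 and 3 become recurrences on $2m$ vectors.

**Split Momentum algorithm** (low storage version).
Proceed as in the basic version with $\varepsilon'=(1-1/N)\varepsilon$ in place of $\varepsilon$. Start with $a^{(i)}=b^{(i)}=0$ for $i=1,\dots,m$, and replace steps 1 and 3 as follows.

Step 1: Evaluate $g_k$. Set $a^{(i)}\leftarrow s_ia^{(i)}+kg_k$ for all $i$, and $r_k=\sum_i\omega_ia^{(i)}$.

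Step 3: Set $b^{(i)}\leftarrow s_ib^{(i)}+z_k$ for all $i$, and $w_k=\sum_i\omega_ib^{(i)}$.

**Theorem 3.1.** There are $m=O(\log N\,\log(N/\varepsilon))$ pairs $(s_i,\omega_i)$, depending only on $N$ and $\varepsilon$, such that under the hypotheses of theorem 2.1 the low storage version satisfies the bound of that theorem multiplied by 12.

*Proof.* Let $\gamma'$, $\alpha'$ and $c_j$ correspond to $\varepsilon'$. By Euler's integral, $c_j=\int s^j\,d\nu(s)$, where $\nu$ is the beta distribution with parameters $(\gamma',1-\gamma')$, scaled to $[0,\beta]$. Cover $[0,\beta]$ by the $\lceil\log_2N\rceil$ intervals $[1-2^{-l},1-2^{-l-1}]$, $l=0,1,\dots$ On each of them replace $\nu$ by its Gauss rule with $P=\lceil\log_3(36N^2/\varepsilon)\rceil$ nodes. This defines the pairs $(s_i,\omega_i)$.

The disc centered at the midpoint of one of these intervals, with radius three times its half-length, lies in the closed unit disc. By Cauchy's estimates, $s^j$ differs on the interval from its Taylor polynomial of degree $P-1$ by at most $\frac32\,3^{-P}$. The Gauss rule is positive and is exact on this polynomial. Hence $|\tilde c_j-c_j|\le3^{1-P}\le\varepsilon/(12N^2)$ for every $j$.

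Take $G=I$. Let $K$ and $\tilde K$ denote convolution with $c_j$ and $\tilde c_j$ on sequences of length $N-1$. These operators commute, and $\|K^{-1}\|\le\max_{|\zeta|=1}|1-\beta\zeta|^{\gamma'}\le2$. Thus $\tilde K=(I+E)K=K(I+E)$ with $\|E\|\le e:=\varepsilon/(6N)$.

Let $u=(kg_k)$, $r=\tilde Ku$ and $z$ be the sequences of the run, and put $r'=Ku$ and $z'=(I+E)z$. Since $w=Kz'$, the iterates are those of the basic version with parameter $\varepsilon'$ and replies $z'$. Using (10) and $r=(I+E)r'$, we find

$$\begin{aligned}z'^tr'&\ge z^tr-2e\|z\|\|r'\|\ge\frac{\varepsilon(1-e)^2-2e}2\left(\|z\|^2+\|r'\|^2\right)\\&\ge\frac{\varepsilon-6e}2\left(\|z'\|^2+\|r'\|^2\right).\end{aligned}$$

As $\varepsilon-6e=\varepsilon'$, theorem 2.1 applies with $\varepsilon'$. Finally, $\varepsilon'\ge\varepsilon/2$, and $\alpha-\alpha'\le\frac2\pi\arccos(1-1/N)\le\sqrt{2/N}$, so $N^{\alpha-\alpha'}\le3$. □

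## 4. Optimality

In this section $\mu>0$ and $\kappa/\varepsilon^2>1$, unless stated otherwise. Identify $\mathbb R^2$ with $\mathbb C$. For $G=I$, the reply $z=br$ is admissible whenever $b$ belongs to

$$\Omega_1=\Big\{b\in\mathbb C:\ \operatorname{Re}b\ge\frac\varepsilon2(1+|b|^2)\Big\},$$

the disc with center $1/\varepsilon$ and radius $\tan\theta$. The set

$$\Omega=\bigcup_{\mu\le\lambda\le L}\lambda\,\Omega_1$$

is compact, convex and symmetric about the real axis. It is not a single point and does not contain $0$. Since $e^{i\phi}\in\Omega_1$ for $|\phi|\le\theta$, it contains the annular sector

$$\Sigma=\{w:\ \mu\le|w|\le L,\ |\arg w|\le\theta\}.$$

Let $\Phi$ be the conformal map of the unit disc onto the complement of $\Omega$ in the Riemann sphere, normalized by

$$\Phi(0)=\infty,\qquad\Phi(\rho)=0,\qquad0<\rho<1.$$

This defines a number $\rho=\rho(\kappa,\varepsilon)$. The map $\Phi$ has real Laurent coefficients and extends continuously to the unit circle.

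### 4.1. Lower bounds

**Lemma 4.1.** With $q=(\varepsilon^2/\kappa)^{1/\alpha}$, we have $\rho\ge(1-q)/(1+q)$.

*Proof.* Let $a=\varepsilon\mu$ and $a'=L/\varepsilon$. Let $\Lambda$ be the closed lens with vertices $a,a'$ defined by $|\arg((w-a)/(a'-w))|\le\theta$. For $w\in\Lambda$, the angles at $a$ and $a'$ of the triangle $a,a',w$ add up to at most $\theta<\pi/2$. Hence $\operatorname{Re}w\ge a$ and $|\arg w|\le\theta$. Also $w$ lies in the disc with diameter $[a,a']$, so $|w|^2\le a'\operatorname{Re}w$.

Now $w\in\lambda\Omega_1$ means $2\lambda\operatorname{Re}w\ge\varepsilon(\lambda^2+|w|^2)$. The three inequalities above give this with $\lambda=\mu$ if $|w|<\mu$, with $\lambda=|w|$ if $\mu\le|w|\le L$, and with $\lambda=L$ if $|w|>L$, respectively. Thus $\Lambda\subset\Omega$.

The function $t=(w-a)/(w-a')$ maps the complement of $\Lambda$ onto the sector $|\arg t|<\pi-\theta=\alpha\pi/2$. Therefore $\Psi=(1-t^{1/\alpha})/(1+t^{1/\alpha})$ maps it onto the unit disc, with $\Psi(\infty)=0$ and $\Psi(0)=(1-q)/(1+q)$. Schwarz's lemma, applied to $\Psi\circ\Phi$ at $\rho$, gives the result. □

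By an *$N$-step method* we mean any deterministic rule that evaluates $(f,g)$ at no more than $N$ points, submits no more than $N'$ vectors to the preconditioner, and returns a point $\bar x$. The number $N'$ is arbitrary but independent of the dimension. The points and vectors may depend in any way on earlier answers, and need not lie in their span.

**Theorem 4.1.** For every $N$-step method and every $R>0$ there are a dimension $n$, a matrix $G$, a quadratic $f$ satisfying (2) with $\|x_0-x^*\|=R$, and admissible replies, for which

$$\|\bar x-x^*\|\ge\rho^NR.$$

The same holds with the conclusion $f(\bar x)-f(x^*)\ge\rho^{2N}(f(x_0)-f(x^*))$.

*Proof.* We first construct a model problem. If $p$ is a polynomial of degree at most $N$ with $p(0)=1$, then $\zeta^Np(\Phi(\zeta))$ is analytic in the unit disc, is continuous up to the boundary, and equals $\rho^N$ at $\zeta=\rho$. Poisson's formula and the Cauchy–Schwarz inequality give $\int|p|^2d\omega\ge\rho^{2N}$, where the probability measure $\omega$ on $\Omega$ is the image under $\Phi$ of the Poisson measure at $\rho$. By Carathéodory's theorem, a finitely supported probability measure on $\Omega$ has the same moments as $\omega$ up to degree $2N$ in $(\operatorname{Re}w,\operatorname{Im}w)$. So there are $\lambda_i\in[\mu,L]$, $b_i\in\Omega_1$ and weights $\omega_i>0$ of sum one such that

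$$\sum_{i=1}^J\omega_i|p(\lambda_ib_i)|^2\ge\rho^{2N} \tag{12}$$

for all such $p$.

On $\mathbb R^n=\mathbb C^J\oplus\mathbb R^{N+N'+1}$ define $A=\operatorname{diag}(\lambda_i)\oplus LI$ and $B=\operatorname{diag}(b_i)\oplus I$. Let $\xi^*\in\mathbb C^J$ have coordinates $R\sqrt{\omega_i}$, and let $f_0(\xi)=\frac12(\xi-\xi^*)^tA(\xi-\xi^*)$. For any invertible real matrix $S$, the choices

$$G=S^tS,\qquad f(x)=f_0(S(x-x_0)),\qquad z=S^{-1}BS^{-t}r$$

satisfy (2), (3) and $\|x_0-x^*\|=R$. We call $S(x-x_0)$ and $Sz$ the *primal coordinates* of a point and of a reply. We call $S^{-t}r$ the *dual coordinates* of a gradient or of a submitted vector.

We adjust $S$ during the run, in the manner of a resisting oracle [14], starting with $S=I$. Call the basis vectors of $\mathbb R^{N+N'+1}$ *spare*. Each call uses one new spare vector. After $j$ evaluations of $(f,g)$, let $Y$ be the real span of the vectors $A(BA)^l\xi^*$, $0\le l<j$, and of the spare vectors used so far. Let $X=BY$. We maintain the property that all primal coordinates exchanged so far lie in $X$, and all dual coordinates in $Y$. Since $y^tBy>0$ for $y\ne0$, the inner product pairs $X$ and $Y$ nondegenerately.

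Suppose the method presents a point with primal coordinates $\xi\notin X$, and let $d$ be the new spare vector. By nondegeneracy there is $\xi'\in X+d$ with $\xi'-\xi\perp Y$. Neither $\xi$ nor $\xi'$ lies in $X$, so there is $\ell\perp X$ with $\ell^t\xi=1$ and $\ell^t\xi'\ne0$. The matrix

$$T=I+(\xi'-\xi)\ell^t$$

has determinant $\ell^t\xi'\neq0$ and maps $\xi$ to $\xi'$. It fixes $X$ pointwise, and $T^t$ fixes $Y$ pointwise. Replacing $S$ by $TS$ therefore changes no earlier answer. If $\xi\in X$, we leave $S$ unchanged. In both cases the point now has coordinates in $X+\mathbb Rd$, and the gradient of $f_0$ there lies in the updated space $Y$.

If the method submits a vector to the preconditioner, we construct $T$ in the same way for its dual coordinates, with $X$ and $Y$ exchanged, and replace $S$ by $T^{-t}S$. The submitted vector then has coordinates in $Y+\mathbb Rd$, and the reply in $X+\mathbb Rd$. The property is maintained, and $j$ does not increase.

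Finally we treat $\bar x$ as one more point. The last matrix $S$ reproduces the whole run, and the $\mathbb C^J$ component of $S(x^*-\bar x)$ is $p(BA)\xi^*$, with $\deg p\le N$ and $p(0)=1$. Now (12) gives the first assertion. For the second, take $|\xi_i^*|^2$ proportional to $\omega_i/\lambda_i$. □

**Corollary 4.1.**

(i) On the class (2) with $\mu=0$ and $\|x_0-x^*\|\le R$, the worst-case value of $f(\bar x)-f(x^*)$ for any $N$-step method, $N\ge1$, is at least

$$\frac{LR^2}{128}\min\Big\{1,\frac1{\varepsilon^2N^\alpha}\Big\}.$$

(ii) If $\kappa/\varepsilon^2\ge4$, an $N$-step method that always reduces $f-f(x^*)$ by a factor $\delta$ has $N\ge\frac16(\kappa/\varepsilon^2)^{1/\alpha}\ln(1/\delta)$.

*Proof.* For (i), apply theorem 4.1 with $\mu=L\min\{1,\varepsilon^{-2}(4N)^{-\alpha}\}$. Then $q\le1/(4N)$, so $\rho^N\ge(1-2q)^N\ge1/2$ by lemma 4.1, and $f(\bar x)-f(x^*)\ge\mu R^2/8$. For (ii), $q\le1/2$ gives $\rho\ge e^{-3q}$, and the theorem requires $\rho^{2N}\le\delta$. □

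Since returning $x_0$ guarantees the error $LR^2/2$, theorem 2.1 and corollaries 2.1 and 4.1 establish both orders stated in the introduction.

### 4.2. The exact factor for quadratic functions

For quadratic functions the number $\rho$ cannot be replaced by a larger one in theorem 4.1. It is attained by a method that submits the gradients themselves. Define real numbers $p_j$ by $-1/\Phi(\rho\zeta)=\sum_{j\ge1}p_j\zeta^j$, and iterate

$$x_k=x_0-\sum_{j=0}^{k-1}p_{k-j}z_j, \tag{13}$$

where $z_j$ is any admissible reply to $g_j$.

**Theorem 4.2.** For every $\tau\in(\rho,1)$ there is a constant $C$, depending only on $\tau$, $\kappa$ and $\varepsilon$, such that (13) satisfies $\|x_k-x^*\|\le C\tau^k\|x_0-x^*\|$ for every quadratic $f$ obeying (2) and all admissible replies.

*Proof.* Take $G=I$, and let $A$ be the Hessian. By lemma 2.1, $z_j=g_j/\varepsilon+e_j$ with $\|e_j\|\le\tan\theta\,\|g_j\|$. Writing $\varphi=\Phi(\rho\zeta)$, we obtain from (13) the identity of formal power series

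$$\hat g=\frac{g_0}{1-\zeta}+\frac1\varphi A\Big(\frac{\hat g}\varepsilon+\hat e\Big).$$

Equivalently, $\hat g=H_0g_0+H_1\hat e$, where

$$H_0=\frac\varphi{1-\zeta}\,(\varphi I-A/\varepsilon)^{-1},\qquad H_1=A\,(\varphi I-A/\varepsilon)^{-1}.$$

Both functions are analytic in $|\zeta|<1/\rho$, because $\varphi$ omits $\Omega$ and vanishes at $\zeta=1$, and the singularities at $\zeta=0$ are removable.

On $|\zeta|=1/\tau$, the value $\varphi$ stays at a positive distance from $\Omega$. For each $\lambda\in[\mu,L]$, $\Omega$ contains the disc with center $\lambda/\varepsilon$ and radius $\lambda\tan\theta$. As $A$ is symmetric, it follows that $\|H_0\|\le C_0$ and $\tan\theta\,\|H_1\|\le\nu<1$ on this circle, with $C_0$ and $\nu$ depending only on $\tau$, $\kappa$ and $\varepsilon$.

Let $\Gamma_k^2=\sum_{j\le k}\tau^{-2j}\|g_j\|^2$. Truncating $\hat e$ after its term of degree $k$ does not affect $g_0,\dots,g_k$. Parseval's identity then gives $\Gamma_k\le C_0\|g_0\|+\nu\Gamma_k$, and the assertion follows with $C=\kappa C_0/(1-\nu)$. □

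For $\varepsilon=1$ we have $\Omega=[\mu,L]$, and $\rho$ is the CG factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $\kappa=1$ the set $\Omega$ is a disc, and $\rho=\sin\theta=(\chi-1)/(\chi+1)$ is the steepest descent factor of [9].

### 4.3. Short recurrences

We end by showing that stationary methods need a growing memory to accelerate. A *stationary method of order $m$* is given by

$$\hat r=K_1\hat g,\qquad\hat x=\frac{x_0}{1-\zeta}-K_2\hat z,$$

where $K_1,K_2$ are real rational functions analytic at $0$, $K_2(0)=0$, and $K_1K_2$ has degree at most $m$. The coefficients may depend on $\mu$, $L$ and $\varepsilon$. The heavy ball method and Nesterov's method with constant momentum have order 2.

**Theorem 4.3.** Let $\varepsilon<1$ and $0<\tau<1$. Suppose that a stationary method of order $m$ satisfies $\limsup\|x_k-x^*\|^{1/k}\le\tau$ for all quadratics obeying (2) and all admissible replies. Then

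$$1-\tau\le\frac{32\,e^{cm/\theta}}\kappa,$$

where $c$ is an absolute constant.

*Proof.* We may assume $\kappa>16$. Take $f=\frac\lambda2|x|^2$ on $\mathbb C$, $x_0=1$ and $z=br$, with $\lambda\in[\mu,L]$ and $b\in\Omega_1$. Then $\hat x=1/((1-\zeta)(1+\lambda bK_1K_2))$ must be analytic in $|\zeta|<1/\tau$. Regard $F=-1/(K_1K_2)$ as a rational function of $s=(1-\tau\zeta)/(1+\tau\zeta)$. It omits $\Sigma$ in the half-plane $\operatorname{Re}s>0$, has a pole at $s=1$, and vanishes at $\sigma=(1-\tau)/(1+\tau)$. Choose $[s_1,s_2]\subset(\sigma,1)$ on which $|F|$ goes from $4\mu$ to $L/4$ and stays between these values.

Fix $s\in[s_1,s_2]$. The function $t\mapsto F(se^t)/|F(s)|$ is meromorphic in $|t|<1$, has modulus one at $0$, and omits $[2,4]$. By the theorems of Montel and Marty, $|sF'(s)/F(s)|\le c_0$ for an absolute constant $c_0$.

Let $E(s)=\sum_a\min\{s/|a|,|a|/s\}$, summed with multiplicity over the at most $2m$ zeros and poles of $F$ other than $0$ and $\infty$. Suppose $E(s)\le\theta/8$. Factoring $F$, and using $|\log(1-y)|\le2|y|$ for $|y|\le1/2$, we find an integer $d$ such that

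$$\Big|\frac{sF'(s)}{F(s)}-d\Big|\le2E(s),\qquad F(se^{i\phi})=F(s)\,e^{id\phi+\Delta(\phi)},$$

where $\Delta$ is continuous and $|\Delta|\le4E(s)\le\theta/2$. If $d\ge2$, let $\phi$ range over $|\phi|\le(\pi-\theta/2)/d<\pi/2$. The argument of $F(se^{i\phi})$ then sweeps an interval of length at least $2\pi-2\theta$, while its modulus stays in $[\mu,L]$. So $F$ meets $\Sigma$, a contradiction. Hence $d\le1$.

Combining this with the bound $c_0$ when $E(s)>\theta/8$, we have $sF'/F\le1+c_1E(s)/\theta$ on $[s_1,s_2]$, with $c_1$ absolute. Since $\int_0^\infty E(s)\,ds/s\le4m$, integration gives $\ln(\kappa/16)\le\ln(1/\sigma)+4c_1m/\theta$. The result follows from $1-\tau\le2\sigma$. □

## 5. Final remarks

A preconditioner that changes at every step is compatible with acceleration for nonquadratic convex functions, under a condition on the directions alone, and (4) gives the exact exponent. For fixed $\varepsilon<1$, theorem 4.3 shows that a stationary method needs order $m$ at least proportional to $\log\kappa$ to reach any exponent of $\kappa$ below one. That theorem does not cover recurrences with adaptive coefficients, such as CG or the spectral gradient method, although theorem 4.1 does.

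The results have the following limits. The lower bounds concern deterministic methods, in dimensions that grow with the number of calls. The constants $L$ and $\mu$ refer to a single matrix $G$, so we do not capture the further gain available when $G_k$ tracks a strongly varying Hessian. For nonquadratic functions the preconditioner must accept a combination of exact gradients, so theorem 2.1 is not a statement about noise in the gradient itself. Finally, the numerical constants have not been optimized, and we make no claim about practical performance. Replacing the known constant $L$ by spectral steplengths, while keeping the exponent $\alpha$, remains open.
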